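\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\bigO}{{\mathcal O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\z}{\zeta}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\epsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\setlist[enumerate]{label=(\alph*)}

\title{Laplace transforms of polynomial systems of pure slope, and Lax systems for the homogeneous Painlev\'e II hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liechty and Wang expressed the fundamental solutions of the $4\times4$ Lax system for Painlev\'e II as Laplace integrals of solutions of the Flaschka--Newell system. We extend their theorem to every linear system with polynomial coefficients whose formal exponents at infinity all have the same degree $\ka>1$. The size, the ramification, the lower order terms and the nonzero leading coefficients of the exponents are arbitrary. We write the canonical fundamental solutions of the transformed system as explicit combinations of integrals over trivalent contours, and give closed formulas for its Stokes relations of highest level. The $\nu$-th member of the homogeneous Painlev\'e II hierarchy leads to a $4\nu\times4\nu$ Lax system. When its asymmetry parameter lies in a real interval, the formulas reduce to a three-term recurrence.
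\end{abstract}

\section{Introduction and statement of results}

The homogeneous Painlev\'e II equation (PII),
\begin{equation}
y''=\sigma y+2y^3,
\end{equation}
is the compatibility condition of several linear systems. Two of them occur in random matrix theory: the $2\times2$ Lax pair of Flaschka and Newell \cite{FN}, and a $4\times4$ system which describes the tacnode process \cite{DKZ} and a critical two-matrix model \cite{DG}. Liechty and Wang showed that, up to elementary factors, the second is the Laplace transform of the first. Their main theorem \cite[Theorem 1.4]{LW} builds six fundamental solutions of the $4\times4$ system from integrals over trivalent contours, and thereby finds its Stokes multipliers.

Their proof relies on the small size of the problem: in each sector, three of the four columns are recessive somewhere, and the fourth follows from a linear relation. In this paper we prove the corresponding theorem for a system and its Laplace transform,
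\begin{align}
\Phi'(\z)&=A(\z)\Phi(\z),\label{eq:sys}\\
A(-d/dz)\,m(z)&=z\,m(z),\label{eq:dual}
\end{align}
where $A$ is an $N\times N$ matrix polynomial. Our only assumption is that the formal exponents of \eqref{eq:sys} have a common degree greater than one. This holds whenever $A$ is nonconstant with invertible leading coefficient.

\begin{rem}
The effect of the Laplace transform on Stokes data has been studied at length. For regular singular systems it goes back to \cite{BJL}. Malgrange \cite{Mal} and Mochizuki \cite{Moc} describe the Stokes structure of the transform of any holonomic module, a more general setting than ours. Their answers are topological, in Mochizuki's case successive extensions of Stokes shells. Stokes matrices have been computed under further hypotheses. Sabbah \cite{Sab} and Hohl \cite{Ho} treat exponents $a\z^2$ with the coefficients $a$ in special position. The closest work is by Dou\c{c}ot and Hohl. In \cite{DH} they turn Mochizuki's theorem into an algorithm when the exponents are monomials $a\z^\ka$ with all $|a|$ equal, and suggest that other systems with one level could be reached by deformation. In \cite{DH2} they obtain closed formulas, through Gale duality, for a family of formal types indexed by two integers.

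To our knowledge, the closed formulas below for arbitrary leading coefficients are new, both for the fundamental solutions and for the multipliers. They do depend on the moduli $|a|$; see Remark \ref{rem:moduli}. Our proof does not use the topological descriptions.
\end{rem}

\subsection{Polynomial systems of pure slope}

Arguments are real numbers, and powers are taken on the Riemann surface of the logarithm. By the exponents of \eqref{eq:sys} we mean the functions $q$ in the factors $e^{q}$ of a formal fundamental solution at $\infty$. We assume throughout that \eqref{eq:sys} has \emph{pure slope} $\ka>1$, that is, every exponent has the form
\begin{equation}\label{eq:pure}
q(\z)=a\z^\ka/\ka+\text{lower powers of }\z,\qquad a\neq0 .
\end{equation}
The number $\ka$ is rational. Let $a_1,\dots,a_J$ be the distinct values of $a$, with multiplicities $N_1,\dots,N_J$. If the leading coefficient of $A$ is invertible, these are its eigenvalues and $\ka=\deg A+1$. Put
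\begin{equation}
p=\ka-1,\quad \ka'=\frac{\ka}{p},\quad \ga=\frac{\pi}{2\ka},\quad \ga'=\frac{\pi}{2\ka'}=\frac\pi2-\ga,\quad x_j(\theta)+iy_j(\theta)=a_je^{i\ka\theta}.
\end{equation}
A direction $\theta$ is \emph{singular} if $y_j(\theta)=y_l(\theta)$ for some $j\ne l$. It is \emph{regular} if it is not singular and no $y_j(\theta)$ vanishes. One-sided limits are written $\theta\pm$.

The next proposition is classical. Parts (a)--(c) describe the normal solutions of highest level \cite[Chapters 8 and 9]{Bal}, and (d) is the Hukuhara--Turrittin theorem \cite{Was} applied to their blocks.

\begin{prop}\label{prop:classical}
For nonsingular $\theta$ there are fundamental solutions $\Phi^\theta=(\Phi_1^\theta,\dots,\Phi_J^\theta)$ of \eqref{eq:sys}, where $\Phi_j^\theta$ has $N_j$ columns, which are locally constant in $\theta$ and have the following properties.
\begin{enumerate}
\item For every $\eta>0$,
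\begin{equation}\label{eq:bound}
\Phi_j^\theta(\z)=\bigO\big(\exp(\Re(a_j\z^\ka)/\ka+\eta|\z|^\ka)\big),\qquad |\arg\z-\theta|\le\ga .
\end{equation}
\item $\Phi^{\theta-}=\Phi^{\theta+}S(\theta)$, where the blocks of the Stokes matrix $S(\theta)$ satisfy $S_{jj}=I$, and $S_{lj}=0$ for $l\ne j$ unless $y_l(\theta)=y_j(\theta)$ and $x_l(\theta)<x_j(\theta)$.
\item For each $j$ there is $j^*$ with $a_{j^*}=a_je^{-2\pi i\ka}$, and $\Phi_{j^*}^{\theta+2\pi}=\Phi_j^\theta D_j$ with $D_j$ invertible and independent of $\theta$.
\item For $\theta$ outside a discrete set and $0\ne c\in\C^{N_j}$, we have $\Phi_j^\theta c=e^{q}\z^b(\log\z)^sF(\z)$. Here $q$ is an exponent with $a=a_j$, and $F$ is bounded near $\infty$ in a sector about $\theta$ and does not tend to $0$ along $\arg\z=\theta$.
\end{enumerate}
\end{prop}

By local constancy, \eqref{eq:bound} holds in a slightly larger sector. If distinct exponents have distinct leading coefficients, the $S(\theta)$ are all the Stokes matrices of \eqref{eq:sys}. Otherwise they are those of highest level.

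\subsection{The transformed system}

The solution space of \eqref{eq:dual} has dimension $Np$. This is evident when the leading coefficient of $A$ is invertible. In general it is the rank formula for the Fourier transform \cite[Chapter V]{Mal}.

Let $V$ be the space of vector solutions of \eqref{eq:sys}, and write
\begin{equation}
R_\omega v(z)=\int_0^{\infty e^{i\omega}}e^{-z\z}v(\z)\,d\z .
\end{equation}
For regular $\theta$ define a linear map $T_\theta$ on $V$, and for every $\theta$ its jump $\Delta_\theta$, by
\begin{equation}
T_\theta\Phi_j^\theta=R_{\theta\pm\ga}\Phi_j^\theta\quad\text{if }\pm y_j(\theta)>0,\qquad \Delta_\theta=T_{\theta+}-T_{\theta-}.
\end{equation}
Since $x_j(\theta\pm\ga)=\mp y_j(\theta)$, these integrals are entire in $z$. By Cauchy's theorem $T_\theta$ is locally constant in $\theta$. A \emph{label} is a pair $\be=(j,\vt)$ with $a_je^{i\ka\vt}>0$, and we set
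\begin{equation}
n_\be^\pm=\Delta_\vt\Phi_j^{\vt\pm}.
\end{equation}

\begin{prop}\label{prop:alg}
The columns of $n^\pm_\be$ solve \eqref{eq:dual}, and $\Delta_\theta\Phi_j^{\theta\pm}=0$ if $(j,\theta)$ is not a label. Write $\Phi_j^{\vt-}=f+\tilde f$, where $f$ and $\tilde f$ collect the terms $\Phi_l^{\vt+}S_{lj}(\vt)$ with $x_l(\vt)>0$ and $x_l(\vt)<0$ respectively. Then for small $\delta>0$,
\begin{equation}\label{eq:trivalent}
n_\be^-=R_{\vt+\ga+\delta}f+R_\vt\tilde f-R_{\vt-\ga-\delta}(f+\tilde f).
\end{equation}
\end{prop}
The proof is in Section \ref{sec:alg}. Formula \eqref{eq:trivalent} extends the trivalent integrals of \cite{LW}.

Labels also enumerate saddle points. For $\be=(j,\vt)$ let
\begin{equation}
\psi_\be(\vp)=\ka'(\vp+\vt),\qquad \theta_\be(\vp)=\psi_\be(\vp)-\vp=\vt+\frac{\psi_\be(\vp)}{\ka},\qquad w_\be(\vp)=|a_j|^{-1/p}e^{i\psi_\be(\vp)} .
\end{equation}
The function $a_j\z^\ka/\ka-z\z$ has the critical point $\z_\be(z)=|z/a_j|^{1/p}e^{i\theta_\be(\arg z)}$, with critical value
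\begin{equation}
g_\be(z)=-z\z_\be/\ka'=-|z|^{\ka'}w_\be(\arg z)/\ka' .
\end{equation}
The label $\be^*=(j^*,\vt+2\pi/\ka')$ has $\psi_{\be^*}=\psi_\be+2\pi$ and $w_{\be^*}=w_\be$. The points $w_\be(\vp)$ with $-\pi\le\psi_\be(\vp)<\pi$ are distinct, and form a finite configuration which rotates rigidly with $\vp$. We call $\vp$ \emph{critical} if two of the points $0,w_\be(\vp)$ lie on a horizontal line, or if some $\theta_\be(\vp)$ is singular. The critical directions form a discrete set.

Solutions are normalized by the contribution of a saddle point. For noncritical $\vp$ and a sufficiently small $\delta>0$, put
\begin{equation}\label{eq:I}
I_\be^\vp(z)=\int_{\ell}e^{-z\z}\Phi_j^{\theta_\be(\vp)}(\z)\,d\z,\qquad \ell:\ \z=\z_\be\big(1+ie^{-i\psi_\be(\arg z)/2}u\big),\quad -\delta\le u\le\delta .
\end{equation}
We write $X\approx_\be Y$ if $X-Y=\bigO\big(\exp(\Re g_\be(z)-\eta|z|^{\ka'})\big)$ as $z\to\infty$, for some $\eta>0$.

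\subsection{Main results}

Fix $\vp$ and a label $\be=(j,\vt)$ with $0<|\psi_\be|<\pi$, and let $\ep$ be the sign of $\psi_\be$. Let $\mathcal J_\be$ be the open interval with endpoints $\theta_\be$ and $-\vp$, traversed from the first to the second. Define
\begin{equation}\label{eq:U}
h(\theta)=\frac{|\sin(\theta+\vp)|^\ka}{|\Im w_\be|^{p}},\qquad U_l(\theta)=h(\theta)-\ep\,y_l(\theta),\qquad l=1,\dots,J.
\end{equation}
Put $\tilde S=S$ if $\ep=-1$, and $\tilde S=S^{-1}$ if $\ep=1$. For $\theta\in\mathcal J_\be$ let
\begin{equation}\label{eq:C}
C_{l,\be}(\theta)=\sum \tilde S_{j_Lj_{L-1}}(\theta_L)\cdots\tilde S_{j_1j_0}(\theta_1).
\end{equation}
The sum is over $L\ge0$, indices $j=j_0,j_1,\dots,j_L=l$ with $j_k\ne j_{k-1}$, and strictly monotone sequences $\theta_\be=\theta_0,\theta_1,\dots,\theta_{L+1}=\theta$ with $\theta_1,\dots,\theta_L$ singular, subject to
\begin{equation}\label{eq:adm}
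U_{j_k}\ge0\ \text{ between $\theta_k$ and $\theta_{k+1}$},\qquad k=0,\dots,L .
\end{equation}
The sum is finite, and an empty product is $I$. Finally set
\begin{equation}\label{eq:M}
M_\be^\vp=\sum_{\be'=(j',\vt'):\ \vt'\in\mathcal J_\be}n_{\be'}^{\ep}\,C_{j',\be}(\vt').
\end{equation}
For noncritical $\vp$ we extend the definition to all labels by $M^\vp_{\be^*}=-M^\vp_\be D_j$, the relation satisfied by $I^\vp_\be$.

\begin{theo}\label{thm:main}
Let \eqref{eq:sys} have pure slope $\ka>1$, and let $\vp$ be noncritical.
\begin{enumerate}
\item The columns of the matrices $M_\be^\vp$ with $|\psi_\be(\vp)|<\pi$ form a basis of solutions of \eqref{eq:dual}.
\item $M_\be^\vp$ is the unique solution such that $M_\be^\vp\approx_\be I_\be^\vp$ uniformly in $|\arg z-\vp|\le\ga'$.
\item Let $|\omega-\vp|\le\ga'$. Suppose that $\Phi_j^{\theta_\be(\vp)}c=e^q\z^b(\log\z)^sF(\z)$, where $q$ is an exponent with $a=a_j$ and $F$ is bounded near $\infty$ in a sector about $\theta_\be(\omega)$. Let $\z_*\sim\z_\be$ solve $q'(\z_*)=z$. Then, uniformly for $\arg z$ near $\omega$ and with $\arg(z\z_\be)=\psi_\be(\arg z)$,
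\begin{equation}\label{eq:saddle}
M_\be^\vp(z)c=i\sqrt{\frac{2\pi}{p\,z\z_\be}}\;\z_\be^{1+b}(\log\z_\be)^s\,e^{q(\z_*)-z\z_*}\big(F(\z_\be)+o(1)\big).
\end{equation}
\end{enumerate}
\end{theo}

For example, if the leading coefficient of $A$ has simple nonzero eigenvalues, then $N_j=1$, $s=0$, and $F$ tends to an eigenvector. In that case \eqref{eq:saddle} holds in the whole sector, and the $M_\be^\vp$ are the columns of the usual canonical solution.

The second theorem gives the Stokes relations among these solutions.

\begin{theo}\label{thm:stokes}
Let \eqref{eq:sys} have pure slope $\ka>1$. Then $M_\be^\vp$ is constant between consecutive critical directions. At any direction $\vp$ the following relations hold, where $\be=(j,\vt)$, and the sums are over the labels $\be'=(j',\vt')$ with $-\pi\le\psi_{\be'}<\pi$ for which $w_{\be'}-w_\be$ is real and positive:
\begin{align}
M_\be^{\vp-}&=M_\be^{\vp+}+\sum_{\be'}M_{\be'}^{\vp+}\,C_{j',\be}(\theta_{\be'})&&\text{if }-\pi<\psi_\be<0,\label{eq:lower}\\
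M_\be^{\vp+}&=M_\be^{\vp-}+\sum_{\be'}M_{\be'}^{\vp-}\,C_{j',\be}(\theta_{\be'})&&\text{if }0<\psi_\be<\pi,\label{eq:upper}\\
M_\be^{\vp-}&=M_\be^{\vp+}+\sum_{\be'}M_{\be'}^{\vp+}\Big(\prod_{\theta_\be\le\theta\le\theta_{\be'}}S(\theta)\Big)_{j'j}&&\text{if }\psi_\be\in\{-\pi,0\}.\label{eq:axis}
\end{align}
In the product, $\theta$ increases from right to left.
\end{theo}

\begin{rem}
Condition \eqref{eq:adm} was suggested by the exact steepest descent method of Aoki, Kawai and Takei \cite{AKT}, in which a path branches whenever it crosses a Stokes curve. In a nonzero term of \eqref{eq:C} the edges $a_{j_k}-a_{j_{k-1}}$ turn monotonically, so the sum is over locally convex polygonal lines. Sums over convex polygons are known in the regular singular case \cite{KSS}.
\end{rem}

\subsection{Lax systems for the homogeneous PII hierarchy}

Fix a solution of the $\nu$-th member of the homogeneous PII hierarchy, and a value of $\sigma$ which is not a pole. Its Flaschka--Newell pair $\partial_\z\Psi=A_0\Psi$, $\partial_\sigma\Psi=B\Psi$ is polynomial in $\z$, with $\deg A_0=2\nu$. The canonical solutions behave like $(I+\bigO(\z^{-1}))\operatorname{diag}(e^{-i\Theta},e^{i\Theta})$, where $\Theta$ is an odd polynomial of degree $\ka=2\nu+1$; see \cite[Section 4.2]{CIK}. We rescale $\z$ so that the leading term of $\Theta$ is $4\z^\ka/\ka$.

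Let $Q(\z)=i\mu\z^\ka/\ka+\cdots$ be a polynomial with arbitrary lower coefficients, and take $\Phi=e^Q\Psi$ and $A=A_0+Q'I$. Then $a_1=-i(4-\mu)$ and $a_2=i(4+\mu)$, so the theorems above apply to every complex $\mu\ne\pm4$. We make them explicit for $-4<\mu<4$.

The singular directions are $\vt_k=(k-\frac12)\pi/\ka$. Let $f_k$ be the solution which decays along $\vt_k$, normalized by $f_k\sim e^{Q-i\Theta}(1,0)^T$ for even $k$ and $f_k\sim e^{Q+i\Theta}(0,1)^T$ for odd $k$. The Stokes multipliers $t_k=t_{k+\ka}$ are defined by $f_{k+1}=f_{k-1}+t_kf_k$. Each $\vt_k$ carries one label, which we denote by $k$, and
\begin{equation}\label{eq:nk}
\begin{gathered}
n_k=R_{\vt_{k+1}}f_{k+1}-t_kR_{\vt_k}f_k-R_{\vt_{k-1}}f_{k-1},\\
\psi_k=\ka'(\vp+\vt_k),\qquad w_k=\big(4+(-1)^k\mu\big)^{-1/(2\nu)}e^{i\psi_k}.
\end{gathered}
\end{equation}
Equation \eqref{eq:dual} is a $4\nu\times4\nu$ first order system for $(m,m',\dots,m^{(2\nu-1)})$, with coefficients linear in $z$. Differentiation under the integral sign gives $\partial_\sigma n_k=B(-d/dz)n_k$. Likewise the derivative with respect to the coefficient of $\z^l$ in $Q$, $l<\ka$, acts as $(-d/dz)^l$. Together with \eqref{eq:dual}, these equations form a Lax system.

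\begin{theo}\label{thm:PII}
Let $-4<\mu<4$ and $-\pi\le\psi_k<\pi$. If $\psi_k\neq0$, let $\ep$ be its sign. Put $\chi_l=1$ if $|\Im w_l|\ge|\Im w_k|$ and $\chi_l=0$ otherwise, and define
\begin{equation}\label{eq:rec}
c_{k+\ep}=0,\qquad c_k=1,\qquad c_{l-\ep}=\chi_{l-\ep}\,(c_{l+\ep}+\ep\,t_lc_l),\quad l=k,k-\ep,\dots
\end{equation}
For noncritical $\vp$, the solutions of Theorem \ref{thm:main} are
\begin{equation}\label{eq:MPII}
M_k^\vp=\sum_{l:\ 0<\psi_l/\psi_k\le1}c_l\,n_l .
\end{equation}
At any $\vp$ we have $M_k^{\vp+}=M_k^{\vp-}$ if $\psi_k=0$, and otherwise
\begin{equation}\label{eq:SPII}
M_k^{\vp+\ep0}=\sum_{l:\ 0\le\psi_l/\psi_k\le1,\ \Im w_l=\Im w_k}c_l\,M_l^{\vp-\ep0}.
\end{equation}
\end{theo}

\begin{rem}\label{rem:moduli}
For $\nu\ge2$, the multiplier in \eqref{eq:SPII} which links $k$ and $k+2$ in the lower half plane is $1+t_kt_{k+1}$ if $|w_{k+1}|\ge|w_k|\cos\frac{\pi}{2\nu}$, and is $1$ otherwise. So the formula for equal moduli, $\mu=0$, does not persist for all $\mu$.
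\end{rem}

\subsubsection{The $4\times4$ system revisited}

The system of \cite{LW} is the case $\nu=1$, $\mu=4(r_1^2-r_2^2)/(r_1^2+r_2^2)$, where $r_1,r_2>0$. Our $z$ is theirs multiplied by $-i$ and a positive constant, and their $n^{(k)}$ corresponds to $-n_{2-k}$. Their sector $\Omega_0$ becomes $|\arg z-\vp|<\ga'$ with $\vp=-\pi/4$. Here $(\psi_0,\dots,\psi_3)=(-5,-1,3,7)\pi/8$ and $|w_1/w_0|=r_1/r_2$, so \eqref{eq:MPII} gives
\begin{equation}
(M^\vp_0,M^\vp_1,M^\vp_2,M^\vp_3)=
\begin{cases}
(n_0,\ n_1,\ n_2,\ n_3+t_3n_2),& r_1/r_2<1+\sqrt2,\\
(n_0-t_3n_1,\ n_1,\ n_2,\ n_3),& r_1/r_2>1+\sqrt2 .
\end{cases}
\end{equation}
Up to the order and normalization of the columns, the first line is the matrix $M^{(0)}$ of \cite[Theorem 1.4]{LW}. Shifting $\vp$ by multiples of $\pi/3$ recovers the rest of that theorem for $\sqrt2-1<r_1/r_2<\sqrt2+1$. The second line shows that for more asymmetric parameters their formulas need a modification if the asymptotics are required in all of $\Omega_0$. Their Riemann--Hilbert problem uses narrower sectors and is not affected.

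\subsection{Outlook}

We do not treat exponents of several different degrees, or coefficients with finite poles. The latter occur for the inhomogeneous PII equation. In both situations the transformed system has solutions of a different order of growth, and it would be interesting to extend \eqref{eq:C} to them.

\subsection*{Organization of the paper}

Sections \ref{sec:alg} and \ref{sec:stokes} prove Proposition \ref{prop:alg} and Theorem \ref{thm:stokes}, without any asymptotics in $z$. In Section \ref{sec:main} we estimate each $M^\vp_\be$ for one convenient $\vp$, and deduce Theorem \ref{thm:main} with the help of the Stokes relations. Theorem \ref{thm:PII} is proved in Section \ref{sec:PII}.

\section{Proof of Proposition \ref{prop:alg}}\label{sec:alg}

Integration by parts gives $(A(-d/dz)-z)T_\theta v=-v(0)$. The right-hand side does not depend on $\theta$, so $\Delta_\theta v$ solves \eqref{eq:dual}.

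For a fixed direction $\theta$ define
\begin{equation}\label{eq:W}
W(y,x)=\text{span of the columns of }\{\Phi_l^{\theta\pm}:y_l(\theta)=y,\ x_l(\theta)<x\},\qquad W(y)=W(y,\infty).
\end{equation}
By Proposition \ref{prop:classical}(b) these spaces do not depend on the sign, and $V=\bigoplus_yW(y)$.

Let $v\in W(y)$ with $y<0$. Then $T_{\theta\pm}v=R_{\theta-\ga\pm\delta}v$. Expanding $v$ in $\Phi^{\theta-}$ and using \eqref{eq:bound}, we see that $v$ decays like $\exp(-\eta|\z|^\ka)$ in a sector about $\theta-\ga$. Hence the two integrals agree. For $y>0$ we expand in $\Phi^{\theta+}$ and argue near $\theta+\ga$.

If $y_l(\theta)=0>x_l(\theta)$, then $y_l'=\ka x_l$ shows that $T_{\theta\pm}\Phi_l^{\theta\pm}=R_{\theta\pm\delta\mp\ga}\Phi_l^{\theta\pm}$. This ray can be rotated to $\theta$, since $x_l<0$ on the way. So $T_{\theta\pm}=R_\theta$ on $W(0,0)$. We conclude that
\begin{equation}\label{eq:kill}
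\Delta_\theta=0\quad\text{on }W(0,0)\oplus\bigoplus_{y\ne0}W(y),
\end{equation}
which is the second assertion. For a label $(j,\vt)$, the definition of $T$ gives $T_{\vt+}f=R_{\vt+\ga+\delta}f$ and $T_{\vt-}\Phi_j^{\vt-}=R_{\vt-\ga-\delta}\Phi_j^{\vt-}$, while $T_{\vt+}\tilde f=R_\vt\tilde f$. This proves \eqref{eq:trivalent}. \qed

\section{Proof of Theorem \ref{thm:stokes}}\label{sec:stokes}

We first locate the multiple zeros of $U_l$ and rewrite \eqref{eq:C} as a product of projections. We then follow that product as $\vp$ varies.

\subsection{Step 1: A preliminary lemma}

\begin{lem}\label{lem:U}
Let $0<|\psi_\be|<\pi$ and $H=\{\theta:0<\ep(\theta+\vp)<\pi\}$.
\begin{enumerate}
\item $U_l$ has finitely many zeros in $\mathcal J_\be$, and has the sign of $-\ep y_l$ near the endpoint $-\vp$.
\item A point $\theta\in H$ is a multiple zero of $U_l$ if and only if $\theta=\theta_{\be'}$ for a label $\be'=(l,\vt')$ with $\Im w_{\be'}=\Im w_\be$.
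\item Let $\be'=(l,\vt')$ be a label with $\theta_{\be'}\in H$. If $|\Im w_{\be'}|<|\Im w_\be|$, then $U_l(\theta_{\be'})<0$. Otherwise $U_l(\theta)>0$ for all $\theta\in H$ with $0<|\theta-\theta_{\be'}|\le\pi/\ka$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $d=|\Im w_\be|$ and $\psi=\theta+\vp$. On $H$ the function $U_l$ is real analytic, and
\begin{equation}\label{eq:sturm}
U_l''+\ka^2U_l=\ka p\,d^{-p}|\sin\psi|^{\ka-2}>0 .
\end{equation}
As $\psi\to0$ we have $h=o(|\psi|)$, whereas the zeros of $y_l$ are simple. This gives (a).

With $\rho=d/|\sin\psi|$ we have $h=\ep\rho^{-p}\sin\psi$ and $h'=\ka\ep\rho^{-p}\cos\psi$. Hence
\[
U_l'/\ka+iU_l=\ep\big(\rho^{-p}e^{i\psi}-a_le^{i\ka\theta}\big).
\]
This vanishes exactly when $\be'=(l,\theta-\psi/\ka)$ is a label and $\rho=|a_l|^{-1/p}$. For that label $\psi_{\be'}=\psi$, and (b) follows.

If $d=|\Im w_{\be'}|$ in (c), then by (b)
\[
U_l(\theta)=\frac1\ka\int_{\theta_{\be'}}^\theta\sin\big(\ka(\theta-\tau)\big)\,(U_l''+\ka^2U_l)(\tau)\,d\tau,
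\]
which is positive in the stated range by \eqref{eq:sturm}. The other cases follow because $U_l$ is strictly decreasing in $d$.
\end{proof}

\subsection{Step 2: Products of projections}\label{sec:proj}

Call $\theta\in\mathcal J_\be$ \emph{exceptional} if it is not regular or is a zero of some $U_l$. For other $\theta$, let $P(\theta)$ be the projection of $V$ which fixes $\Phi_l^\theta$ if $U_l(\theta)>0$ and annihilates it if $U_l(\theta)<0$. Put
\[
v_\be(\theta)=\sum_l\Phi_l^\theta\,C_{l,\be}(\theta).
\]
Both $P$ and $v_\be$ are constant between exceptional directions. By Lemma \ref{lem:U}(c), $v_\be=\Phi_j^\theta$ near the initial point $\theta_\be$. Each time an exceptional direction is crossed, $v_\be$ is replaced by its image under the new projection. Indeed, the change of basis multiplies the coefficients by $\tilde S$, and the projection then deletes the terms which violate \eqref{eq:adm}. By Proposition \ref{prop:alg}, definition \eqref{eq:M} becomes
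\begin{equation}\label{eq:Mv}
M_\be^\vp=\sum_{\theta\in\mathcal J_\be}\Delta_\theta\,v_\be(\theta+\ep0).
\end{equation}

\subsection{Step 3: Points off the real axis}

Fix $\vp_0$ with $-\pi<\psi_\be(\vp_0)<0$. Let $\theta_*$ run over the exceptional directions for $\vp_0$ and the two endpoints $\theta_\be(\vp_0)$, $-\vp_0$. Surround these points by disjoint intervals $[\theta_*-\delta,\theta_*+\delta]$, so short that they contain no other nonregular direction and no other zero of any $U_l$ in $H$. Let $\vp$ be close to $\vp_0$. Between the intervals, $P$ is the same as for $\vp_0$. Inside the interval about $\theta_*$, every $P(\theta)$ preserves the spaces \eqref{eq:W} attached to $\theta_*$. We compute the effect of each interval.

\emph{Interior points.} Define $y_*=-h(\theta_*)<0$ and $x_*=-h'(\theta_*)/\ka$, with $h$ taken at $\vp_0$. At $\vp_0$ we then have $U_l(\theta_*)=y_l-y_*$ and $U_l'(\theta_*)=\ka(x_l-x_*)$. Let $v$ be the incoming value, which lies in the range of $P(\theta_*-\delta)$.

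The components of $v$ in $W(y)$ vanish for $y<y_*$, and are unchanged throughout the interval for $y>y_*$. In particular the component in $W(0)$ is unchanged. By \eqref{eq:kill}, the interval therefore contributes $\Delta_{\theta_*}v$ to \eqref{eq:Mv}.

The component in $W(y_*)$ involves only indices with $x_l\le x_*$, because the others have $U_l(\theta_*-\delta)<0$. The invariant space $W(y_*,x_*)$ is annihilated by $P(\theta_*+\delta)$. Thus this component disappears, unless some index $j'$ has $(x_{j'},y_{j'})=(x_*,y_*)$. There is at most one such index. By Lemma \ref{lem:U}(b), it exists exactly when $\theta_*=\theta_{\be'}(\vp_0)$ for a label $\be'$ occurring in \eqref{eq:lower}. In that case $\Phi_{j'}^{\theta_*-}\equiv\Phi_{j'}^{\theta_*+}$ modulo $W(y_*,x_*)$. Since the configuration rotates rigidly, $\Im(w_{\be'}-w_\be)$ has the sign of $\vp-\vp_0$. By Lemma \ref{lem:U}(c), $U_{j'}\ge0$ on the interval if $\vp\le\vp_0$, while $U_{j'}$ takes negative values there if $\vp>\vp_0$. If $K$ is the coefficient of $\Phi_{j'}^{\theta_*-}$ in $v$, the outgoing component in $W(y_*)$ is therefore
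\begin{equation}\label{eq:out}
\Phi_{j'}^{\theta_*+}K\quad\text{if }\vp\le\vp_0,\qquad 0\quad\text{if }\vp>\vp_0 .
\end{equation}

\emph{The initial point $\theta_*=\theta_\be(\vp_0)$.} Here $(x_j,y_j)=(x_*,y_*)$. The function $v_\be$ starts inside the interval with one of the values $\Phi_j^{\theta_*\pm}$, and $U_j\ge0$. As above, it leaves with the value $\Phi_j^{\theta_*+}$. It stays in $W(y_*)$, so nothing is contributed to \eqref{eq:Mv}.

\emph{The final point $\theta_*=-\vp_0$.} By Lemma \ref{lem:U}(a), the incoming value involves only indices with $y_l(\theta_*-\delta)>0$. So it lies in the invariant space $W(0,0)\oplus\bigoplus_{y>0}W(y)$, and by \eqref{eq:kill} nothing is contributed.

Consequently, between the intervals $v_\be$ is one function $v_\be^-$ for all $\vp\le\vp_0$, and one function $v_\be^+$ for all $\vp>\vp_0$. The same analysis applies to each $\be'$ in \eqref{eq:lower}, since it has the same $h$ at $\vp_0$. Extend $v_{\be'}^+$ by zero to the left of $\theta_{\be'}$. We claim that
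\begin{equation}\label{eq:renewal}
v_\be^-=v_\be^++\sum_{\be'}v_{\be'}^+\,C_{j',\be}(\theta_{\be'}).
\end{equation}
The two sides agree after the initial interval, and undergo the same linear map across each interval which contains no $\theta_{\be'}$. Suppose they agree just before $\theta_{\be'}$. Their common coefficient $K$ is then $C_{j',\be}(\theta_{\be'})$. By \eqref{eq:out} the left side keeps $\Phi_{j'}^{\theta_*+}K$. The right side loses this term, and regains it as the initial value of the summand $\be'$. This proves \eqref{eq:renewal} by induction.

Substituting \eqref{eq:renewal} in \eqref{eq:Mv} gives \eqref{eq:lower}. If $\vp_0$ is noncritical the sum is empty, and $M_\be^\vp$ is constant near $\vp_0$. For $0<\psi_\be<\pi$ the same proof applies after reversing the directions of $\theta$ and $\vp$, changing the sign of $y$, and replacing $S$ by $S^{-1}$, which has the same triangular shape. This gives \eqref{eq:upper}.

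\subsection{Step 4: Points on the real axis}

Put $\theta_e=-\vp_0$. Suppose first that $\psi_\be(\vp_0)=0$. Then $\vt=\theta_e$, and for nearby $\vp$ the set $\mathcal J_\be$ is a short interval about $\theta_e$ on which $U_j>0$. Hence
\begin{equation}\label{eq:recessive}
M_\be^{\vp_0\pm}=n_\be^\pm=\Delta_{\theta_e}\Phi_j^{\theta_e\pm}.
\end{equation}
Expanding $\Phi_j^{\theta_e-}$ in $\Phi^{\theta_e+}$ and using Proposition \ref{prop:alg} gives \eqref{eq:axis}.

Suppose next that $\psi_\be(\vp_0)=-\pi$, and put $\theta_s=\theta_\be(\vp_0)=\theta_e-\pi$. As $\vp\downarrow\vp_0$, the interval $\mathcal J_\be$ increases to $(\theta_s,\theta_e)$, and $h\to\infty$ uniformly on compact subsets. Near the initial point $U_j>0$ by Lemma \ref{lem:U}(c). So $v_\be=\Phi_j^{\theta_s+}$ at all nonregular directions in $\mathcal J_\be$, and \eqref{eq:Mv} telescopes. For $\vp\uparrow\vp_0$ we apply the same argument to $\be^*$, and use $T_{\theta+2\pi}=T_\theta$. The results are
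\[
M_\be^{\vp_0+}=(T_{\theta_e-}-T_{\theta_s+})\Phi_j^{\theta_s+},\qquad M_\be^{\vp_0-}=(T_{\theta_e+}-T_{\theta_s-})\Phi_j^{\theta_s-}.
\]
Since $a_je^{i\ka\theta_s}<0$, we have $\Delta_{\theta_s}\Phi_j^{\theta_s-}=0$. Therefore
\[
M_\be^{\vp_0-}=(T_{\theta_e-}-T_{\theta_s+})\Phi_j^{\theta_s-}+\Delta_{\theta_e}\Phi_j^{\theta_s-}.
\]
In the first term, expand $\Phi_j^{\theta_s-}$ in $\Phi^{\theta_s+}$. This yields $M_\be^{\vp_0+}$ and the terms of \eqref{eq:axis} with $\psi_{\be'}=-\pi$. In the second, expand it in $\Phi^{\theta_e+}$. By \eqref{eq:recessive} this yields the terms with $\psi_{\be'}=0$. Theorem \ref{thm:stokes} is proved. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Step 1: The local integrals}

\begin{lem}\label{lem:I}
Let $\vp$ be noncritical and $|\omega-\vp|\le\ga'$. The following hold uniformly for $\arg z$ near $\omega$.
\begin{enumerate}
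\item $I_\be^\vp=\bigO(\exp(\Re g_\be+\eta|z|^{\ka'}))$ for every $\eta>0$. Up to $\approx_\be$, the integral is unchanged if $\delta$ is decreased, or if $\ell$ is sufficiently shortened and turned about $\z_\be$ by less than $\pi/4$.
\item $I_\be^\vp\approx_\be I_\be^{\vp'}$ if $\vp'$ is noncritical and $|\omega-\vp'|\le\ga'$.
\item Under the hypothesis of Theorem \ref{thm:main}(c), $I_\be^\vp c$ is given by the right side of \eqref{eq:saddle}.
\end{enumerate}
\end{lem}

\begin{proof}
For $\z=\z_\be(1+\xi)$ we have
\[
a_j\z^\ka/\ka-z\z-g_\be=z\z_\be\big(p\xi^2/2+\bigO(\xi^3)\big).
\]
For small $\xi$ in a closed double cone of half-angle less than $\pi/4$ about the direction $ie^{-i\psi_\be/2}$, the real part is at most a negative multiple of $|z|^{\ka'}|\xi|^2$. We join the endpoints of two segments within this cone, away from $\xi=0$, and apply \eqref{eq:bound} with small $\eta$. This gives (a).

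Every singular $\theta$ between $\theta_\be(\vp)$ and $\theta_\be(\vp')$ satisfies $|\theta-\theta_\be(\omega)|<\ga'/p=\ga$. Thus $\Phi_j^{\theta-}-\Phi_j^{\theta+}$ is a combination of blocks $\Phi_l^{\theta+}$ for which $x_l<x_j$, and \eqref{eq:bound} holds, near $\theta_\be(\omega)$. Shortening $\ell$ gives (b).

For (c), replace $\z_\be$ by $\z_*$ in the definition of $\ell$. The endpoints move by $o(|\z_\be|)$, so the error is $\approx_\be0$. It is absorbed in \eqref{eq:saddle}, because $q(\z_*)-z\z_*=g_\be+o(|z|^{\ka'})$. On the new segment,
\[
q(\z)-z\z=q(\z_*)-z\z_*-\tfrac p2|z\z_\be|\,u^2\big(1+\bigO(u)+o(1)\big),
\]
and $F(\z)=F(\z_\be)+\bigO(u)+o(1)$ by Cauchy's estimate. Scaling $u$ by $|z\z_\be|^{-1/2}$ and using dominated convergence gives the result.
\end{proof}

In Steps 2 and 3 we fix a ray $\arg z=\omega$ such that $\omega$ and $\omega+\ga'$ are noncritical, and call such a ray \emph{generic}. The numbers $\Re w_\be(\omega)=\Im w_\be(\omega+\ga')$ are then nonzero, and differ for distinct points $w_\be$. For each $\be$ we find one noncritical $\vp$ with $|\vp-\omega|\le\ga'$ such that
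\begin{equation}\label{eq:goal}
M_\be^\vp\approx_\be I_\be^\vp\quad\text{on }\arg z=\omega .
\end{equation}
This statement is invariant under $\be\mapsto\be^*$, so we may assume $-3\pi/2<\psi_\be(\omega)<\pi/2$.

\subsection{Step 2: Growing solutions}

Let $-3\pi/2<\psi_\be(\omega)<-\pi/2$, and take $\vp=\omega+\ga'$. Then $-\pi<\psi_\be(\vp)<0$, and $\Re g_\be(z)=d|z|^{\ka'}/\ka'$ with $d=|\Im w_\be(\vp)|>0$. The exceptional directions cut $\mathcal J_\be$ into intervals. Choose points $\tau_0<\dots<\tau_L$, one in each, and put $v_k=v_\be(\tau_k)$. Summation by parts in \eqref{eq:Mv} gives
\begin{equation}\label{eq:abel}
M_\be^\vp=-T_{\tau_0}v_0+\sum_{k=1}^LT_{\tau_k}(v_{k-1}-v_k)+T_{\tau_L}v_L .
\end{equation}

The difference $v_{k-1}-v_k=(I-P(\tau_k))v_{k-1}$ involves only blocks $\Phi_l^{\tau_k}$ with $y_l(\tau_k)<-h(\tau_k)$. It is integrated along $\z=re^{i(\tau_k-\ga)}$, where it is $\bigO(\exp(-(h(\tau_k)+2\eta)r^\ka/\ka))$ for some $\eta>0$. On this ray $|e^{-z\z}|=e^{r|z||\sin(\tau_k+\vp)|}$. Now
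\[
\sup_{r>0}\Big(r|z||\sin(\tau_k+\vp)|-\frac{(h(\tau_k)+\eta)r^\ka}{\ka}\Big)=\frac{|z\sin(\tau_k+\vp)|^{\ka'}}{\ka'(h(\tau_k)+\eta)^{1/p}}=\Big(\frac{h(\tau_k)}{h(\tau_k)+\eta}\Big)^{1/p}\Re g_\be(z),
\]
by the definition \eqref{eq:U} of $h$. So each term of the sum in \eqref{eq:abel} is $\approx_\be0$.

By Lemma \ref{lem:U}(a) the last term is $R_{\tau_L+\ga}v_L$, and we may take $\tau_L$ close to $-\vp$. Then $\arg(z\z)$ is close to $\ga-\ga'\in(-\pi/2,\pi/2)$. The term is bounded, hence $\approx_\be0$.

In the first term $v_0=\Phi_j^{\theta_\be(\vp)}$, and the ray can be rotated to $\theta_\be(\vp)-\ga=\theta_\be(\omega)$. For $\z=r\z_\be$ we have
\[
\Re(a_j\z^\ka/\ka-z\z)=d|z|^{\ka'}(r-r^\ka/\ka),
\]
which has its only maximum at $r=1$. By \eqref{eq:bound}, $-T_{\tau_0}v_0$ is $\approx_\be$ the integral over a short radial segment through $\z_\be$, directed towards the origin. This segment makes the angle $|\psi_\be(\omega)+\pi|/2<\pi/4$ with $\ell$. Lemma \ref{lem:I}(a) gives \eqref{eq:goal}.

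\subsection{Step 3: Decaying solutions}

Let $|\psi_\be(\omega)|<\pi/2$, and put $\vp_0=-\vt$ and $\alpha=\omega-\vp_0$. Then $0<|\alpha|<\ga'$. We take $\vp$ slightly less than $\vp_0$, so that by \eqref{eq:recessive} $M_\be^\vp$ is the integral \eqref{eq:trivalent}. As $|\alpha|+\ga<\pi/2$, for small $\delta$ its three rays lie in $\Re(z\z)>0$ and cross the line $\Re(z\z)=\Re(z\z_\be)$. The parts of the rays beyond this line contribute $\bigO(e^{-\Re z\z_\be})$, which is $\approx_\be0$ because $\ka'>1$.

By Cauchy's theorem the remaining parts add up to an integral along the line. With $\tau=\arg\z-\vt$ increasing, its integrand is $e^{-z\z}\Phi_j^{\vt-}$ for $-\ga-\delta\le\tau\le0$, and $e^{-z\z}f$ for $0\le\tau\le\ga+\delta$. The bound \eqref{eq:bound} applies to every block involved. On the line $|e^{-z\z}|$ is constant, and $\Re(a_j\z^\ka)$ is a positive multiple of
\[
|z|^{\ka'}\frac{\cos\ka\tau}{\cos^\ka(\tau+\alpha)} .
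\]
This is nonpositive for $\ga\le|\tau|\le\ga+\delta$. For $|\tau|<\ga$ its logarithmic derivative is $\ka(\tan(\tau+\alpha)-\tan\ka\tau)$. So its maximum is positive and is attained only at $\tau=\alpha/p$, that is, at $\z_\be$.

The blocks of $f$ other than $\Phi_j^{\vt+}$ have $0<a_l/a_j<1$, and therefore contribute $\approx_\be0$. We are left with the integral of $e^{-z\z}\Phi_j^{\vt\pm}$, where $\pm$ is the sign of $\alpha$, over a short segment through $\z_\be$. It makes the angle $|\psi_\be(\omega)|/2<\pi/4$ with $\ell$. Parts (a) and (b) of Lemma \ref{lem:I} give \eqref{eq:goal}.

\subsection{Step 4: Extension to the whole sector}

We claim that on a generic ray, \eqref{eq:goal} holds for \emph{every} noncritical $\vp$ with $|\vp-\omega|\le\ga'$. We use downward induction on the finitely many values of $\Re w_\be(\omega)$. In moving from the direction found in Step 2 or 3 to $\vp$, we cross finitely many critical directions $\vp_0$, all with $|\vp_0-\omega|<\ga'$. By Theorem \ref{thm:stokes}, each jump of $M_\be$ is a combination of solutions $M_{\be'}^{\vp_0\pm}$ with $w_{\be'}(\vp_0)-w_\be(\vp_0)>0$. Rotating by $\ka'(\omega-\vp_0)\in(-\pi/2,\pi/2)$ gives $\Re w_{\be'}(\omega)>\Re w_\be(\omega)$. In particular there is no jump when $\Re w_\be(\omega)$ is largest. In general the induction hypothesis and Lemma \ref{lem:I}(a) show that the jump is $\approx_\be0$. With Lemma \ref{lem:I}(b), the claim follows.

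Now fix a noncritical $\vp$. Since $M_\be^\vp$ and $I_\be^\vp$ are locally constant in $\vp$, \eqref{eq:goal} holds on all generic rays of a sector slightly larger than $|\arg z-\vp|\le\ga'$. Cover the latter by finitely many narrow sectors with generic edges. In one of them, with bisector $\omega_0$, replace $\psi_\be(\arg z)$ by $\psi_\be(\omega_0)$ in \eqref{eq:I}. This is allowed by Lemma \ref{lem:I}(a), and makes $I_\be^\vp$ analytic. For small $\eta>0$, the function
\[
(M_\be^\vp-I_\be^\vp)\exp\big(-g_\be(z)+\eta(ze^{-i\omega_0})^{\ka'}\big)
\]
is bounded on the edges and has order at most $\ka'$. By the Phragm\'en--Lindel\"of theorem it is bounded in the narrow sector. This proves the uniform estimate in (b), and (c) follows from Lemma \ref{lem:I}(c).

\subsection{Step 5: Independence and uniqueness}

Let $m=\sum_\be M_\be^\vp c_\be$, summed over $|\psi_\be(\vp)|<\pi$. Take a generic $\omega$ with $|\omega-\vp|<\ga'$ such that Proposition \ref{prop:classical}(d) applies at every $\theta_\be(\omega)$. If $m\approx_{\be_0}0$ on this ray, then
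\begin{equation}\label{eq:vanish}
c_\be=0\quad\text{whenever}\quad\Re w_\be(\omega)\le\Re w_{\be_0}(\omega).
\end{equation}
Otherwise, choose $\be$ with $c_\be\ne0$ and $\Re w_\be(\omega)$ least. Step 4 and Lemma \ref{lem:I}(a),(b) give $I_\be^\omega c_\be\approx_\be0$. This contradicts Lemma \ref{lem:I}(c), since $F(\z_\be)$ does not tend to zero.

Applied to $m=0$, \eqref{eq:vanish} shows that the columns are independent. To count them, give the label $(j,\vt)$ the weight $N_j$. Each half-open interval of values of $\vt$ of length $2\pi/\ka$ has weight $N$. The weights are also periodic with period $2\pi/\ka'$, through $\be\mapsto\be^*$. One such period therefore has weight $N\ka/\ka'=Np$, which proves (a).

Finally, a column of the difference of two solutions satisfying (b) for $\be_0$ is some $m\approx_{\be_0}0$. We have $\Re w_\be(\vp\pm\ga')=\mp\Im w_\be(\vp)$, and these numbers are distinct. So every $\be$ satisfies the inequality in \eqref{eq:vanish} for $\omega$ near one of the two edges of the sector. Hence $m=0$. \qed

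\section{Proof of Theorem \ref{thm:PII}}\label{sec:PII}

For $\vt_{l-1}<\theta<\vt_l$ the columns of $\Phi^\theta$ are $f_{l-1}$, for which $y<0$, and $f_l$, for which $y>0$. By Proposition \ref{prop:alg}, $\Delta_{\vt_l}f_l=0$. Thus $n_l^+=n_l^-$, and rotating the outer rays in \eqref{eq:trivalent} identifies both with $n_l$ in \eqref{eq:nk}.

Let $-\pi<\psi_k<0$. The singular directions in $\mathcal J_k$ are the $\vt_l$ with $l\ge k$ and $\psi_l<0$. For each of them, the saddle direction $\vt_l+\psi_l/\ka$ lies in the interval $(\vt_{l-1},\vt_l)$, whose length is $\pi/\ka$. On this interval the projections of Section \ref{sec:proj} always fix $f_l$. By Lemma \ref{lem:U}(c) they all fix $f_{l-1}$ if $\chi_l=1$, and one of them annihilates it if $\chi_l=0$. We claim that
\[
v_k(\vt_l-)=c_lf_{l-1}+c_{l-1}f_l .
\]
This is true for $l=k$. The right side equals $(c_{l-1}-t_lc_l)f_l+c_lf_{l+1}$, and the next interval multiplies the first coefficient by $\chi_{l+1}$. So the claim follows from \eqref{eq:rec}. Now \eqref{eq:Mv} gives \eqref{eq:MPII}. If $\Im w_l=\Im w_k$, then $\chi_l=1$, and the coefficient of $f_{l-1}$ is $c_l$ on the whole interval. Hence \eqref{eq:lower} gives \eqref{eq:SPII}.

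For $0<\psi_k<\pi$, the same argument with $f_{l+1}=f_{l-1}+t_lf_l$ gives $v_k(\vt_l+)=c_lf_{l+1}+c_{l+1}f_l$, and we use \eqref{eq:upper}.

If $\psi_k=0$, the sum in \eqref{eq:axis} is empty. If $\psi_k=-\pi$, it has the single term $l=k+2\nu$. Its coefficient is that of $f_{l+1}$ in the expansion of $f_{k-1}$ in the basis $f_l,f_{l+1}$. This is $c_l$, because $\Im w_k=0$ makes every $\chi$ equal to $1$. \qed

\begin{thebibliography}{99}

\bibitem{AKT} T. Aoki, T. Kawai and Y. Takei, On the exact steepest descent method: a new method for the description of Stokes curves, \emph{J. Math. Phys.} 42 (2001), 3691--3713.

\bibitem{Bal} W. Balser, \emph{Formal power series and linear systems of meromorphic ordinary differential equations}, Springer, 2000.

\bibitem{BJL} W. Balser, W. B. Jurkat and D. A. Lutz, On the reduction of connection problems for differential equations with an irregular singular point to ones with only regular singularities, I, \emph{SIAM J. Math. Anal.} 12 (1981), 691--721.

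\bibitem{CIK} T. Claeys, A. Its and I. Krasovsky, Higher-order analogues of the Tracy--Widom distribution and the Painlev\'e II hierarchy, \emph{Comm. Pure Appl. Math.} 63 (2010), 362--412.

\bibitem{DKZ} S. Delvaux, A. B. J. Kuijlaars and L. Zhang, Critical behavior of nonintersecting Brownian motions at a tacnode, \emph{Comm. Pure Appl. Math.} 64 (2011), 1305--1383.

\bibitem{DH} J. Dou\c{c}ot and A. Hohl, A topological algorithm for the Fourier transform of Stokes data at infinity, arXiv:2402.05108.

\bibitem{DH2} J. Dou\c{c}ot and A. Hohl, Combinatorics of the Fourier transform: Stokes data, Gale duality and frieze patterns, arXiv:2608.17992.

\bibitem{DG} M. Duits and D. Geudens, A critical phenomenon in the two-matrix model in the quartic/quadratic case, \emph{Duke Math. J.} 162 (2013), 1383--1462.

\bibitem{FN} H. Flaschka and A. C. Newell, Monodromy- and spectrum-preserving deformations I, \emph{Comm. Math. Phys.} 76 (1980), 65--116.

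\bibitem{Ho} A. Hohl, D-modules of pure Gaussian type and enhanced ind-sheaves, arXiv:2002.04327.

\bibitem{KSS} M. Kapranov, Y. Soibelman and L. Soukhanov, Perverse schobers and the Algebra of the Infrared, arXiv:2011.00845.

\bibitem{LW} K. Liechty and D. Wang, Two Lax systems for the Painlev\'e II equation, and two related kernels in random matrix theory, arXiv:1601.01603.

\bibitem{Mal} B. Malgrange, \emph{\'Equations diff\'erentielles \`a coefficients polynomiaux}, Birkh\"auser, 1991.

\bibitem{Moc} T. Mochizuki, Stokes shells and Fourier transforms, arXiv:1808.01037.

\bibitem{Sab} C. Sabbah, Differential systems of pure Gaussian type, \emph{Izv. Math.} 80 (2016), 189--220.

\bibitem{Was} W. Wasow, \emph{Asymptotic expansions for ordinary differential equations}, Dover, 1987.

\end{thebibliography}
\end{document}
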